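\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title[Limits of residual-based tuning]{Limits of residual-based tuning for Bridge-type estimation of diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the oracle properties of the adaptive Bridge-type estimator survive when its tuning parameters minimize a score of the residuals, the drift penalty level ranging over $[0,\infty)$. For an ergodic diffusion with one unknown drift coefficient, sampled with $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$, we find the exact trade-off over all lower semicontinuous scores. If a null coefficient is set to zero with probability $\pi$, the asymptotic risk at $\pm a\neq0$ is on average at least $1+\{\frac{q}{2-q}\Phi^{-1}(\frac{1+\pi}{2})\}^2$ times the oracle risk, where $q$ is the largest Bridge exponent allowed. The bound is attained.

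We then study the Ljung--Box plus Kolmogorov--Smirnov score of De Gregorio and Iafrate, for smooth stationary diffusions with linearly parametrized drift and unknown noise scale. With a fixed number of lags, a polynomially growing horizon and $n\Delta_n^2\to0$, the tuned drift estimator stays away from the truth with limiting probability at least one half, unless an explicit constant vanishes. For gradient diffusions, when the exponent one is allowed, we obtain its exact rate for a range of sampling steps and numbers of lags. This rate is always slower than the oracle rate.
\end{abstract}

\maketitle

\section{Introduction}

Penalized estimation fits a sparse model and selects its variables in one step. The outcome depends on tuning parameters, which in practice are chosen from the data. The theory, on the other hand, is mostly developed for deterministic tuning sequences. It is therefore important to know which data-driven choices preserve it.

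In the linear model $y={\bf X}\theta+\varepsilon$, with least squares estimator $\tilde\theta$, the adaptive Bridge estimator is
\[
\hat\theta\in\arg\min_\theta\Big\{|y-{\bf X}\theta|^2+\lambda\sum_{j=1}^p\frac{|\theta_j|^q}{|\tilde\theta_j|^\delta}\Big\},\qquad 0<q\le1,\quad\delta\ge0 .
\]
Special cases are the Bridge \cite{frank,knight}, the LASSO \cite{tib} and the adaptive LASSO \cite{zou}. For suitable $q$, $\delta$ and $\lambda=\lambda_n$ it has the oracle properties of \cite{fan}:
\begin{itemize}
\item[i)] the null coefficients are set to zero with probability tending to one;
\item[ii)] the other coefficients have the same Gaussian limit as if the true submodel were known.
\end{itemize}

These properties have been established for ergodic diffusions observed at high frequency in \cite{deg,mas,suz,kin}. De Gregorio and Iafrate \cite{di} proved them for a Bridge-type estimator with one penalty for each rate of convergence, built on the least squares approximation of \cite{wang1}. Later work deals with the computation of the solution path \cite{path} and with Elastic-Net penalties \cite{enet}.

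For the choice of the tuning parameters, Section 4.2 of \cite{di} proposes to compute the standardized residuals of each candidate fit and to minimize a score which measures their departure from a Gaussian white noise. The score is arbitrary in principle. The one adopted there is the sum of the Ljung--Box statistic \cite{lb} and the Kolmogorov--Smirnov distance. The same idea is used for bandwidth selection in \cite{bandi} and in inverse problems \cite{hansen,lanza}. The oracle theorems of \cite{di} do not cover the tuned estimator.

In this paper we determine how far they can be extended to it, when the drift penalty level is free in $[0,\infty)$ and the score is minimized globally. Our first result concerns all lower semicontinuous scores. We take a bivariate Ornstein--Uhlenbeck process with one unknown Granger coefficient, observed at $n$ times with step $\Delta_n$, where $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. Setting a null coefficient to zero with probability $\pi$ then multiplies the average risk at two opposite nonzero values by at least
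\[
1+\Big(\frac{q}{2-q}\Big)^2\,\Phi^{-1}\Big(\frac{1+\pi}{2}\Big)^2,
\]
where $q$ is the largest exponent in the tuning space and $\Phi$ is the standard normal distribution function. This factor is attained. In this model, a score giving both i) and ii) exists if and only if the largest exponent is forced to zero with $n$.

Our second result concerns the score adopted in \cite{di}, for smooth stationary diffusions with any number of linear drift parameters and an unknown noise scale. With $\ell_n$ lags, subject to the growth conditions B1--B2 below, its behavior is governed by $n\ell_n\Delta_n^2$. If this quantity tends to zero, the sign of an asymptotically normal variable decides whether the rule minimizes or maximizes a certain quadratic function of the fitted drift. In the Ornstein--Uhlenbeck example the estimate of a true causal link, however strong, tends to zero with probability one half. For gradient diffusions, when $q=1$ is allowed, the error has exact order $\min\{1,(n\ell_n\Delta_n^2)^{-1/2}\}$.

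The closest earlier results concern particular criteria. Tuning for prediction accuracy \cite{leng} or by generalized cross-validation \cite{wlt} can retain superfluous variables, whereas BIC tuning selects consistently \cite{wlt,wang1}. The effect of cross-validation on limit laws is studied in \cite{dae}. The lower bound of Leeb and P\"otscher \cite{leeb} holds for all sparse estimators, but it involves parameters moving with $n$ and is compatible with i) and ii). Ours holds at fixed parameters. Bakushinskii's theorem \cite{bak} on parameter choice in ill-posed problems is similar in spirit, but concerns worst-case noise of unknown level. Residual statistics of diffusions under a correctly fitted model are treated in \cite{lee,mas2}. We are not aware of a previous sharp bound over all residual scores, or of a limit theorem for the rule of \cite{di}.

Section \ref{sec2} defines the tuned estimator. Section \ref{sec3} contains the lower bound and its sharpness, and Section \ref{sec4} deals with the Ljung--Box criterion. The proofs are given in Section \ref{sec5}.

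\section{Bridge-type estimation tuned by the residuals}\label{sec2}

Let $X$ be a $d$-dimensional solution of
\begin{equation}\label{sde}
\de X_t=b(X_t,\alpha)\,\de t+\beta\,\sigma(X_t)\,\de W_t,\qquad b(x,\alpha):=b^*(x)+\varphi(x)\alpha ,
\end{equation}
where $W$ is a $d$-dimensional $(\mathcal F_t)$-Brownian motion. The vector $b^*(x)$, the $d\times p$ matrix $\varphi(x)$ and the symmetric positive definite matrix $\sigma(x)$ are known. The parameter is $\theta=(\alpha,\beta)\in\re^p\times\Theta_\beta$, where $\Theta_\beta\subset(0,\infty)$ is a compact interval. The true value is $(\alpha_0,\beta_0)$, with $\beta_0$ interior, and $b_0:=b(\cdot,\alpha_0)$. We observe $X$ at $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n\to0$ and $T_n:=n\Delta_n\to\infty$.

The standardized residuals $r(\theta)=(r_i(\theta))_{0\le i<n}\in\re^{nd}$ are
\[
r_i(\theta):=\frac{R_i(\alpha)}{\beta},\qquad
R_i(\alpha):=\Delta_n^{-1/2}\sigma^{-1}(X_{t_i})\big(X_{t_{i+1}}-X_{t_i}-\Delta_nb(X_{t_i},\alpha)\big).
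\]
The quasi-maximum likelihood estimator $(\tilde\alpha_n,\tilde\beta_n)$ minimizes $nd\log\beta+|r(\theta)|^2/2$. Put $g:=\sigma^{-1}\varphi$ and $G_n:=n^{-1}\sum_{i<n}(g'g)(X_{t_i})$. In all our settings $G_n$ is invertible and $\tilde\beta_n$ is interior with probability tending to one, and we work on this event. The Hessian of the loss at its minimizer is then block diagonal, and the objective function of \cite{di} reads
\begin{equation}\label{obj}
\frac{T_n}{\tilde\beta_n^2}(\alpha-\tilde\alpha_n)'G_n(\alpha-\tilde\alpha_n)
+\lambda\sum_{j=1}^p\frac{|\alpha_j|^{q_1}}{|\tilde\alpha_{n,j}|^{\delta_1}}
+\frac{2nd}{\tilde\beta_n^2}(\beta-\tilde\beta_n)^2+\gamma\frac{\beta^{q_2}}{\tilde\beta_n^{\delta_2}} .
\end{equation}
A coordinate with $\tilde\alpha_{n,j}=0$ is kept at zero. The tuning space is the product of the following three ranges, which may depend on $n$:
\begin{itemize}
\item $\lambda$ varies in $[0,\infty)$;
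\item $(q_1,\delta_1)$ varies in a nonempty compact subset of $(0,1]\times[0,\infty)$;
\item $(q_2,\delta_2,\gamma)$ varies in a compact subset of $(0,1]\times[0,\infty)^2$ containing a point with $\gamma=0$.
\end{itemize}
We denote by $\bar q_n$ the largest admissible value of $q_1$. As the tuning parameters vary, the global minimizers of \eqref{obj} form a product $\mathcal A_n\times\mathcal B_n$. Both factors are compact, since all large $\lambda$ give $\alpha=0$. Moreover $0,\tilde\alpha_n\in\mathcal A_n$ and $\tilde\beta_n\in\mathcal B_n$.

\begin{definition}
A residual score is a nonrandom lower semicontinuous function $S_n:\re^{nd}\to[0,\infty]$. The tuned Bridge-type estimator is
\[
(\alpha_n^*,\beta_n^*)\in\arg\min_{\theta\in\mathcal A_n\times\mathcal B_n}S_n(r(\theta)),
\]
where ties are resolved in favor of a drift estimate closest to $\tilde\alpha_n$.
\end{definition}

A convention on ties is needed, because otherwise a constant score would allow any selection rule. The score may depend on $n$, on $\Delta_n$ and on the form of the model.

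\section{Limits of the oracle properties}\label{sec3}

We consider a simple instance of the Granger causality problem studied in \cite{di}:
\begin{equation}\label{granger}
\begin{cases}
\de X_t^{(1)}=(-X_t^{(1)}+\alpha X_t^{(2)})\,\de t+\beta\,\de W_t^{(1)},\\
\de X_t^{(2)}=-X_t^{(2)}\,\de t+\beta\,\de W_t^{(2)},
\end{cases}\qquad X_0=0 .
\end{equation}
It is ergodic for every $\alpha\in\re$. We fix $\beta_0$ and write $P_a$ for the law with $\alpha_0=a$. When $n\Delta_n^2\to0$, the oracle properties for the drift are
\begin{equation}\label{oracle}
P_0(\alpha_n^*=0)\longrightarrow1,\qquad
\sqrt{T_n/2}\,(\alpha_n^*-a)\stackrel{d}{\longrightarrow}N(0,1)\ \text{ under }P_a,\ a\ne0 .
\end{equation}
For $a>0$ we introduce the asymptotic risk
\[
\mathcal R(a):=\lim_{M\to\infty}\liminf_{n\to\infty}\frac12\sum_{a'\in\{a,-a\}}
\E_{a'}\Big[\min\Big\{\frac{T_n}{2}(\alpha_n^*-a')^2,M\Big\}\Big],
\]
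which equals one for an oracle estimator. Finally, let
\[
\kappa_q:=\frac{q}{2-q},\qquad z_\pi:=\Phi^{-1}\Big(\frac{1+\pi}{2}\Big),\quad\pi\in[0,1],
\]
with $z_1=\infty$.

\begin{theorem}[Lower bound]\label{th:lb}
Consider the model \eqref{granger} with $n\Delta_n^2\to0$, and let $\bar q_n\ge q>0$ for all $n$. For any sequence of residual scores, put $\pi:=\liminf_nP_0(\alpha_n^*=0)$. Then
\[
\mathcal R(a)\ge1+\kappa_q^2z_\pi^2\qquad\text{for every }a>0 .
\]
If $\pi=1$, then $\sqrt{T_n}\,|\alpha_n^*-a|\to\infty$ in $P_a$-probability for every $a\neq0$.
\end{theorem}

Thus selection consistency destroys the rate at every nonzero value. In the other direction, if the Gaussian limit in \eqref{oracle} holds at a single pair $\pm a$, the theorem applied along subsequences gives $P_0(\alpha_n^*=0)\to0$.

\begin{theorem}[Sharpness]\label{th:sharp}
Consider the model \eqref{granger} with $n\Delta_n^2\to0$.
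\begin{itemize}
\item[(i)] If $\bar q_n=q$ for all $n$ and $\pi\in[0,1)$, there are residual scores such that $P_0(\alpha_n^*=0)\to\pi$ and, under $P_a$ for every $a\ne0$,
\[
\sqrt{T_n/2}\,(\alpha_n^*-a)\stackrel{d}{\longrightarrow}N(-\kappa_qz_\pi\sgn a,\,1).
\]
In particular $\mathcal R(a)=1+\kappa_q^2z_\pi^2$.
\item[(ii)] If $\bar q_n\to0$, there are residual scores for which \eqref{oracle} holds.
\end{itemize}
In both cases $\beta_n^*=\tilde\beta_n$ with probability tending to one.
\end{theorem}

Together, the two theorems show that scores satisfying \eqref{oracle} exist if and only if $\bar q_n\to0$.

\begin{remark}
For $q=1$ the trade-off is exactly that of the non-adaptive LASSO with $\lambda$ proportional to $\sqrt{T_n}$ (compare \cite{knight}). Hence residual tuning cancels the benefit of the adaptive weights. Concavity still helps, but only through the largest admissible exponent. For $\pi=0.95$ the smallest possible risk is about $4.84$, $3.57$ and $1.43$ for $q=1$, $0.9$ and $0.5$.
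\end{remark}

\begin{remark}
Theorem \ref{th:lb} excludes a score that is oracle in every model. It does not exclude that a score tailored to some other model is oracle there. The freedom of $\lambda$ also matters: the theorem does not apply if $\lambda$ is confined in advance to a range on which the oracle properties already hold. BIC escapes the bound because it counts the nonzero coefficients, and so is not a function of the residuals alone.
\end{remark}

\section{Application to the Ljung--Box criterion}\label{sec4}

\subsection{Ergodic diffusions}
We return to the model \eqref{sde}, with arbitrary $d$ and $p$. Let $\bar R(\alpha)$ be the mean of the $R_i(\alpha)$. For a number of lags $\ell=\ell_n\ge1$, put
\[
C_j(\alpha):=\frac1{n-j}\sum_{i=0}^{n-j-1}\big\langle R_i(\alpha)-\bar R(\alpha),R_{i+j}(\alpha)-\bar R(\alpha)\big\rangle,\qquad
Q_n(\alpha):=\sum_{j=1}^{\ell}\frac{n(n+2)}{n-j}\frac{C_j(\alpha)^2}{C_0(\alpha)^2},
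\]
with $Q_n:=0$ if $C_0=0$. This is the Ljung--Box statistic of $r(\theta)$, and it does not depend on $\beta$. The formula in \cite{di} is written for scalar residuals; for $d>1$ we read its products as inner products. In this section the score is that of \cite{di},
\begin{equation}\label{score}
S_n(r(\theta)):=Q_n(\alpha)+\sup_{x\in\re^d}|\hat F_\theta(x)-\Phi_d(x)|,
\end{equation}
where $\hat F_\theta$ is the empirical distribution function of the $r_i(\theta)$ and $\Phi_d$ is that of $N_d(0,{\bf I}_d)$.

We use the following assumptions on the process.
\begin{itemize}
\item[A1.] The functions $b^*,\varphi,\sigma,\sigma^{-1}$ are $C^2$ and have polynomial growth, together with their derivatives up to order two.
\item[A2.] $X$ is stationary and ergodic. Its marginal law $\mu$ has moments of all orders, and $G:=\int g'g\,\de\mu$ is positive definite.
\item[A3.] The time-reversed process solves a stochastic differential equation with diffusion coefficient $\beta_0\sigma$ and a drift of polynomial growth.
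\end{itemize}
Condition A3 holds for reversible diffusions and for stationary Ornstein--Uhlenbeck processes; see \cite{hp} for the general form of the reversed drift. The conditions on the sampling scheme are the following.
\begin{itemize}
\item[B1.] $n\Delta_n\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$.
\item[B2.] $\ell_n\Delta_n\to0$, $\ell_n^2/n\to0$ and $n\ell_n\Delta_n^4\to0$.
\end{itemize}
Condition B1 is also assumed in \cite{di}. For fixed $\ell$, B2 reduces to $n\Delta_n^4\to0$.

For a vector field $v$, let $\partial v$ be its Jacobian matrix and $\Var_\mu(v):=\int|v-\int v\,\de\mu|^2\de\mu$. Define
\begin{equation}\label{c}
\tau_n:=\frac{\sqrt{n\ell_n}\,\Delta_n}{\sqrt d\,\beta_0^2},\qquad
c(\alpha):=\Var_\mu(gh)+\beta_0^2\int\tr\big(\partial(gh)\,\sigma\big)\de\mu,\qquad h:=\alpha_0-\alpha .
\end{equation}
The next result shows that, to leading order, the Ljung--Box statistic sees the $p$ drift parameters only through the single number $c(\alpha)$.

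\begin{theorem}[Expansion of the criterion]\label{th:exp}
Assume A1--A3, B1 and B2. There are random variables $Z_n\stackrel{d}{\longrightarrow}N(0,1)$ such that, uniformly for $\alpha$ in bounded sets,
\[
d\,\{Q_n(\alpha)-Q_n(\alpha_0)\}=\tau_n^2c(\alpha)^2+2\tau_nZ_nc(\alpha)+o_p(1)\big(\tau_n|h|+\tau_n^2|h|^2\big).
\]
\end{theorem}

When $\tau_n\to0$ the linear term dominates, and its sign is random.

\begin{theorem}[Inconsistency]\label{th:coin}
Assume A1--A3, B1, B2 and $n\ell_n\Delta_n^2\to0$. The estimator tuned by \eqref{score} satisfies
\[
c(\alpha_n^*)={\bf 1}_{\{Z_n>0\}}\min_{\mathcal A_n}c+{\bf 1}_{\{Z_n\le0\}}\max_{\mathcal A_n}c+o_p(1).
\]
If $c(0)\ne0$, there is $\eta>0$ such that $\liminf_nP(|\alpha_n^*-\alpha_0|>\eta)\ge1/2$.
\end{theorem}

For fixed $\ell$, the condition $n\ell\Delta_n^2\to0$ is the usual one for the Euler quasi-likelihood. In the stationary version of \eqref{granger} we have $c(\alpha)=\beta_0^2(\alpha-\alpha_0)^2/2$, and $\mathcal A_n$ lies between its elements $0$ and $\tilde\alpha_n$. Hence, for every $\alpha_0\neq0$, the limit law of $\alpha_n^*$ puts mass $1/2$ at $\alpha_0$ and mass $1/2$ at zero.

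\subsection{Gradient diffusions}
A description for all values of $\tau_n$ is possible under a further condition.
\begin{itemize}
\item[C1.] $\sigma={\bf I}_d$, $b^*=0$, $b_0=\nabla\mathcal U$, and $\mu$ has density proportional to $\exp(2\,\mathcal U/\beta_0^2)$.
\end{itemize}
We call $\mathcal E(\alpha):=\Var_\mu(b(\cdot,\alpha))$ the energy of the drift, and set
\[
\mathcal E_0:=\mathcal E(\alpha_0)>0,\qquad D(\alpha):=\mathcal E_0-\mathcal E(\alpha),\qquad s_n:=\min\{1,1/\tau_n\}.
\]
Under C1 it turns out that $c=-D$.

\begin{theorem}[Exact rate]\label{th:rate}
Assume A1--A3, B1, B2, C1 and $\bar q_n=1$. The estimator tuned by \eqref{score} satisfies
\begin{equation}\label{law}
D(\alpha_n^*)=\min\Big\{\frac{\max(Z_n,0)}{\tau_n},\,\mathcal E_0\Big\}+o_p(s_n).
\end{equation}
Furthermore, for a constant $C$ and with probability tending to one,
\begin{equation}\label{equiv}
C^{-1}D(\alpha_n^*)\le|\alpha_n^*-\alpha_0|\le C\,D(\alpha_n^*)+o_p(s_n).
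\end{equation}
\end{theorem}

Theorem \ref{th:rate} gives three regimes.
\begin{itemize}
\item If $\tau_n\to0$, the fitted drift loses all its energy with limiting probability $1/2$. If no nonzero constant field has the form $\varphi\alpha$, the limit law of $\alpha_n^*$ is uniform on $\{0,\alpha_0\}$.
\item If $\tau_n\to\tau\in(0,\infty)$, the estimator is still inconsistent. The limit law of its energy has an atom of mass $1-\Phi(\tau\mathcal E_0)$ at zero.
\item If $\tau_n\to\infty$, the estimator is consistent with exact rate $\tau_n$.
\end{itemize}
Since $\tau_n/\sqrt{T_n}$ is of order $\sqrt{\ell_n\Delta_n}\to0$, the oracle rate is missed in all three. For instance, let $\ell$ be fixed and $\Delta_n=n^{-1/3}$, the step used in the simulations of \cite{di}. Then the tuned estimator has error of order $n^{-1/6}$, while the unpenalized one has error $O_p(n^{-1/3})$.

\begin{remark}
These results concern the global minimizer, which is how the rule is defined in \cite{di}. The algorithm used there is a local search, and it is reported to stay close to its starting point. We do not treat diffusion coefficients with several unknown parameters. For numbers of lags outside B2, our only statement is Theorem \ref{th:lb}, which applies to \eqref{score} for every $\ell_n$.
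\end{remark}

\section{Proofs}\label{sec5}

We usually drop the index $n$ from $\Delta_n,T_n,\ell_n,\tau_n$ and from the estimators. The first lemma is a form of the known description of $\ell^q$ thresholding \cite{solo,path}.

\begin{lemma}\label{lem:range}
Let $y>0$ and $q\in(0,1]$. As $w$ varies in $[0,\infty)$, the global minimizers of $f(x)=(x-y)^2+w|x|^q$ form the set $\{0\}\cup[(1-\kappa_q)y,y]$.
\end{lemma}

\begin{proof}
All minimizers lie in $[0,y]$, and zero is the minimizer for large $w$. A positive minimizer $x$ satisfies $w=w(x):=2(y-x)x^{1-q}/q$. For this value of $w$,
\[
f(x)-f(0)=x\{x-2y+2(y-x)/q\},
\]
which is nonpositive exactly when $x\ge(1-\kappa_q)y$. Conversely, $w(\cdot)$ is strictly decreasing on $[(1-\kappa_q)y,y]$. So, for a positive $x$ in this interval and $w=w(x)$, the only possible minimizers are $x$ and $0$, and $f(x)\le f(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lb}]
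The idea is that the score sees the amount of shrinkage, but not the distance of the estimate from zero. The error then splits into a Gaussian term and an independent shift, as in H\'ajek's convolution theorem \cite{hajek}.

\emph{Step 1: reduction to the Euler scheme.} Compare the Gaussian transition law of \eqref{granger} from a point $x$ with that of
\begin{equation}\label{euler}
X_{t_{i+1}}=X_{t_i}+\Delta\,b(X_{t_i},a)+\beta_0\sqrt\Delta\,\xi_i,\qquad\xi_i\ \text{i.i.d. }N_2(0,{\bf I}_2).
\end{equation}
The means differ by $O(\Delta^2|x|)$ and the covariance matrices by a factor ${\bf I}_2+O(\Delta)$. The Kullback--Leibler divergence is therefore $O(\Delta^2+\Delta^3|x|^2)$. Since $\sup_t\E_a|X_t|^2<\infty$, the divergence between the two laws of the sample is $O(n\Delta^2)$. By Pinsker's inequality their total variation distance tends to zero. The statement only involves probabilities and bounded losses, so we may work with \eqref{euler}. We use the same $\xi=(\xi_i)\in\re^{2n}$ for all $a$.

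\emph{Step 2: the score as a function of the shrinkage.} The coordinate $X^{(2)}$ does not depend on $a$. Let $V:=\Delta\sum_{i<n}(X_{t_i}^{(2)})^2$, so that $V/T\stackrel{p}{\to}\beta_0^2/2$. Let $e\in\re^{2n}$ be the unit vector with blocks $\sqrt{\Delta/V}\,(X_{t_i}^{(2)},0)$, and put
\[
Z:=\langle\xi,e\rangle,\qquad\xi^\perp:=\xi-Ze .
\]
Given the second coordinates of the $\xi_i$, the vector $e$ is fixed and acts only on the first coordinates. Hence $Z$ is standard normal and independent of $\xi^\perp$. Moreover, $e$ and $V$ are functions of $\xi^\perp$.

We have $R(\alpha)=\beta_0\xi+\sqrt V(a-\alpha)e$. Therefore $\tilde\alpha=a+\beta_0Z/\sqrt V$ and
\[
R(\alpha)=\beta_0(\xi^\perp+ue),\qquad u:=\sqrt V(\tilde\alpha-\alpha)/\beta_0 .
\]
In particular $\tilde\beta$ and $\mathcal B_n$ are functions of $|\xi^\perp|$. The lower semicontinuous random function
\[
s(u):=\min_{\beta\in\mathcal B_n}S_n\big(\beta_0(\xi^\perp+ue)/\beta\big)
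\]
is thus independent of $Z$, and it is the same for all $a$.

Let $y_a:=\sqrt V\tilde\alpha/\beta_0=\sqrt Va/\beta_0+Z$. By Lemma \ref{lem:range} and the monotonicity of $q\mapsto\kappa_q$, the values of $u$ corresponding to $\mathcal A_n$ are $y_a$ and the segment between $0$ and $\kappa_{\bar q_n}y_a$. The rule selects the minimizer $u_a^*$ of $s$ on this set which has the least modulus, and
\begin{equation}\label{err}
\sqrt V(\alpha^*-a)/\beta_0=Z-u_a^* .
\end{equation}
Write $\kappa:=\kappa_q\le\kappa_{\bar q_n}$ and fix $K>0$. Let $U^\pm$ be the smallest minimizer of $u\mapsto s(\pm u)$ on $[0,K]$. The variables $U^\pm$ are independent of $Z$. Put $m_n:=(\E U^++\E U^-)/2$.

\emph{Step 3: the null value.} Let $a=0$, so that $y_0=Z$. If $0<Z\le K$ and $\alpha^*=0$, then $u_0^*=Z$. Hence $s(Z)<s(u)$ for all $u\in[0,\kappa Z)$, which forces $U^+\ge\kappa Z$. Negative values of $Z$ are treated in the same way. By independence and the concavity of $\Phi$ on $[0,\infty)$,
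\begin{equation}\label{null}
\begin{split}
P_0(\alpha^*=0)&\le P(|Z|>K)+\E\big[\Phi(U^+/\kappa)+\Phi(U^-/\kappa)\big]-1\\
&\le P(|Z|>K)+2\Phi(m_n/\kappa)-1 .
\end{split}
\end{equation}

\emph{Step 4: nonzero values.} Let $a>0$. With probability tending to one $\kappa y_a\ge K$, so that the whole of $[0,K]$ is available. On this event
\begin{equation}\label{dich}
\text{either }u_a^*=U^+\quad\text{or}\quad u_a^*>K .
\end{equation}
If moreover $|Z|\le K/2$, then in both cases $|Z-u_a^*|\ge|Z-U^+|$, and $|Z-U^+|\le3K/2$. Take $M=9K^2/4$. By independence and the symmetry of $Z$,
\[
\E\min\{(Z-u_a^*)^2,M\}\ge\E\big[Z^2{\bf 1}_{\{|Z|\le K/2\}}\big]+P(|Z|\le K/2)\,\E(U^+)^2-o(1).
\]
The same bound holds at $-a$ with $U^-$. By \eqref{err}, the limit of $V/T$ and Jensen's inequality,
\[
\mathcal R(a)\ge\E\big[Z^2{\bf 1}_{\{|Z|\le K/2\}}\big]+P(|Z|\le K/2)\,\big(\liminf_nm_n\big)^2 .
\]
From \eqref{null} we get $\liminf_nm_n\ge\kappa z_{\pi'}$, where $\pi':=\max\{\pi-P(|Z|>K),0\}$. Letting $K\to\infty$ proves the bound.

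Finally, let $\pi=1$. Step 3 and independence give
\[
P(K/2<Z\le K)\,P(U^+<\kappa K/2)\le P_0(\alpha^*\ne0)\longrightarrow0 .
\]
By \eqref{dich}, for $a>0$ we have $u_a^*\ge U^+\ge\kappa K/2$ with probability tending to one. Since $K$ is arbitrary, \eqref{err} gives the last assertion. The case $a<0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
We keep the previous notation. Given $r\in\re^{2n}$, define $x_0=0$ and $x_{i+1}=(1-\Delta)x_i+\sqrt\Delta\,r_i^{(2)}$. Let $e(r)$ be the vector with blocks $(x_i,0)$, $i<n$, divided by its norm, and put
\[
\varsigma(r):=\frac{|r-\langle r,e(r)\rangle e(r)|}{\sqrt{2n}},\qquad
t(r):=\frac{|\langle r,e(r)\rangle|}{\varsigma(r)} .
\]
For $r=r(\theta)$ we have $x_i=X_{t_i}^{(2)}/\beta$. Hence $e(r)=e$, $\varsigma(r)=\tilde\beta/\beta$ and $t(r)=\sqrt V|\tilde\alpha-\alpha|/\tilde\beta$.

Let $\kappa:=\kappa_{\bar q_n}$ and $z\ge0$. Set $H(\kappa z):=0$, and $H(t):=1+\max(\kappa z-t,0)$ for $t\ne\kappa z$. Define
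\[
S_n(r):=(\varsigma(r)-1)^2+H(t(r)),
\]
with $S_n:=0$ on the closed set where $t(r)$ is undefined. This is a residual score, and it selects $\beta^*=\tilde\beta$.

With $Y:=\sqrt V|\tilde\alpha|/\tilde\beta$, the available values of $t$ are $[0,\kappa Y]\cup\{Y\}$. If $Y\ge z$, the rule selects $t=\kappa z$. If $Y<z$, every available $t\neq Y$ satisfies $t<\min(Y,\kappa z)$, and so $H(t)>H(Y)$. Therefore
\[
\alpha^*=\Big(\tilde\alpha-\sgn(\tilde\alpha)\frac{\kappa z\tilde\beta}{\sqrt V}\Big){\bf 1}_{\{Y\ge z\}} .
\]
Now $\tilde\beta\stackrel{p}{\to}\beta_0$ and $\sqrt V(\tilde\alpha-a)/\beta_0=Z$. The choice $z=z_\pi$ gives (i). For (ii), let $z$ tend to infinity with $n$ so slowly that $\kappa_{\bar q_n}z\to0$ and $z/\sqrt T\to0$.
\end{proof}

From now on A1--A3, B1 and B2 are in force. We write $Y=O_*(x_n)$ if $\|Y\|_{L^k}\le C_kx_n$ for every $k\geq 1$, uniformly in $n$ and in all indices. Put $f_i:=f(X_{t_i})$, $\xi_i:=\Delta^{-1/2}(W_{t_{i+1}}-W_{t_i})$ and $R_i:=R_i(\alpha_0)$, so that
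\[
R_i(\alpha)=R_i+\sqrt\Delta\,g_ih .
\]
We use two standard facts.
\begin{itemize}
\item[(a)] Let $s\in[t_i,t_{i+1}]$. If $f$ is $C^1$ with derivatives of polynomial growth, then $f(X_s)-f_i=O_*(\sqrt\Delta)$, and so $n^{-1}\sum f_i\stackrel{p}{\to}\int f\de\mu$ by the ergodic theorem. If $f$ is $C^2$ with derivatives of polynomial growth, It\^o's formula also gives $\E[f(X_s)-f_i|\mathcal F_{t_i}]=O_*(\Delta)$.
\item[(b)] By Burkholder's inequality, an average of at least $n/2$ forward or backward martingale differences, each $O_*(x_n)$, is $O_*(x_n/\sqrt n)$.
\end{itemize}

We decompose the residuals in both directions of time, in the manner of Lyons and Zheng \cite{lz}. Let $\mathcal H_i$ be the $\sigma$-field generated by $(X_s)_{t_i\le s\le T}$, and write
\[
R_i=\varepsilon_i+m_i=\check\varepsilon_i+\check m_i,\qquad
m_i:=\E[R_i|\mathcal F_{t_i}],\qquad\check m_i:=\E[R_i|\mathcal H_{i+1}].
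\]
By the Markov property, $m_i$ is a function of $X_{t_i}$ and $\check m_i$ is a function of $X_{t_{i+1}}$. We have
\begin{equation}\label{sizes}
R_i=\beta_0\xi_i+O_*(\sqrt\Delta),\qquad m_i=O_*(\Delta^{3/2}),\qquad\check m_i=O_*(\sqrt\Delta).
\end{equation}
The first two bounds follow from (a) and
\[
\sqrt\Delta\,\sigma_iR_i=\int_{t_i}^{t_{i+1}}\{b_0(X_s)-b_0(X_{t_i})\}\de s+\beta_0\int_{t_i}^{t_{i+1}}\sigma(X_s)\de W_s .
\]
For the third, (a) gives $R_i=\Delta^{-1/2}\sigma_{i+1}^{-1}(X_{t_{i+1}}-X_{t_i})+O_*(\sqrt\Delta)$, and A3 gives $\E[X_{t_{i+1}}-X_{t_i}|\mathcal H_{i+1}]=O_*(\Delta)$.

By (a), $G_n\stackrel{p}{\to}G$. From (b), \eqref{sizes} and $\tilde\beta^2=(nd)^{-1}\sum|R_i(\tilde\alpha)|^2$ we obtain
\begin{equation}\label{qmle}
\tilde\alpha-\alpha_0=\frac{G_n^{-1}}{n\sqrt\Delta}\sum_{i<n}g_i'R_i=O_p(T^{-1/2}+\Delta),\qquad
\tilde\beta-\beta_0=O_p(\sqrt\Delta).
\end{equation}
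Finally, we introduce the variables
\[
\zeta_j:=\frac{1}{\sqrt{(n-j)d}}\sum_{i=0}^{n-j-1}\langle\xi_i,\xi_{i+j}\rangle,\qquad
Z_n:=\frac1{\sqrt\ell}\sum_{j=1}^\ell\zeta_j .
\]
The $\zeta_j$ are orthonormal in $L^2$. Thus $Z_n$ is a centered quadratic form of unit variance in independent standard normal variables. The absolute row sums of its matrix, and hence its eigenvalues, are $O(\sqrt{\ell/n})$. After diagonalization, Lyapunov's theorem gives $Z_n\stackrel{d}{\to}N(0,1)$.

\begin{lemma}\label{lem:cov}
The following statements hold, uniformly in $1\le j\le\ell$.
\begin{itemize}
\item[(i)] $\sqrt n\,C_j(\alpha_0)=\sqrt d\,\beta_0^2\zeta_j+O_*(\sqrt\Delta+\sqrt n\Delta^2+n^{-1/2})$.
\item[(ii)] $C_j(\alpha)-C_j(\alpha_0)=\Delta P_j(h)$, where $P_j$ is a random quadratic polynomial without constant term. Its coefficients are $O_*(1)$, and those of $P_{j+1}-P_j$ are $O_*(\Delta+n^{-1/2})$. The coefficients of $P_1$ converge in probability to those of $c$, regarded as a polynomial in $h$.
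\item[(iii)] $C_0(\alpha_0)\stackrel{p}{\to}d\beta_0^2$, and $C_0(\alpha)-C_0(\alpha_0)=O_p(\Delta)|h|$ uniformly on bounded sets.
\end{itemize}
\end{lemma}

\begin{proof}
For sequences $x=(x_i)$ and $y=(y_i)$, let $[x,y]_j:=(n-j)^{-1}\sum_{i=0}^{n-j-1}\langle x_i,y_{i+j}\rangle$. Let $\bar x_j'$ be the mean of the first $n-j$ terms of $x$, and $\bar y_j''$ the mean of the last $n-j$ terms of $y$. Then
\begin{equation}\label{center}
[x-\bar x,y-\bar y]_j=[x,y]_j-\langle\bar x_j',\bar y\rangle-\langle\bar x,\bar y_j''\rangle+\langle\bar x,\bar y\rangle .
\end{equation}
By (b) and \eqref{sizes}, all such means of $R$ are $O_*(n^{-1/2}+\Delta^{3/2})$.

(i) By \eqref{center},
\[
C_j(\alpha_0)=[R,\varepsilon]_j+[\check\varepsilon,m]_j+[\check m,m]_j+O_*(n^{-1}+\Delta^3).
\]
The difference $[R,\varepsilon]_j-\beta_0^2[\xi,\xi]_j$ is an average of forward martingale differences of size $O_*(\sqrt\Delta)$. Since $m_{i+j}$ is $\mathcal H_{i+1}$-measurable, $[\check\varepsilon,m]_j$ is an average of backward martingale differences of size $O_*(\Delta^{3/2})$. The third term is $O_*(\Delta^2)$. We conclude by (b), because $\sqrt n\,[\xi,\xi]_j=\sqrt d\,\zeta_j(1+O(\ell/n))$ and $\ell/n=o(n^{-1/2})$.

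(ii) Apart from the centering terms, the coefficients of $P_j$ are given by $[v,w]_j$ and
\begin{equation}\label{lin}
\Delta^{-1/2}\big([v,R]_j+[R,v]_j\big)
=\Delta^{-1/2}\big([v,\varepsilon]_j+[v,m]_j+[\check\varepsilon,v]_j+[\check m,v]_j\big),
\end{equation}
where $v,w$ run through the columns of $g$. With the factor $\Delta^{-1/2}$ included, the four terms on the right are $O_*(T^{-1/2})$, $O_*(\Delta)$, $O_*(T^{-1/2})$ and $O_*(1)$.

To bound their increments in $j$, note that for $x_i,y_i=O_*(1)$,
\begin{align}
[x,y]_{j+1}-[x,y]_j&=\frac1{n-j-1}\sum_{i=0}^{n-j-2}\langle x_i,y_{i+j+1}-y_{i+j}\rangle+O_*(1/n)\label{inc1}\\
&=\frac1{n-j-1}\sum_{i=0}^{n-j-2}\langle x_i-x_{i+1},y_{i+j+1}\rangle+O_*(1/n),\label{inc2}
\end{align}
and that $\Delta^{-1/2}/n=o(n^{-1/2})$. We apply \eqref{inc2} to $[v,\varepsilon]_j$ and \eqref{inc1} to $[\check\varepsilon,v]_j$. The summands are forward, respectively backward, martingale differences of size $O_*(\sqrt\Delta)$. So the first and third terms in \eqref{lin} have increments $O_*(n^{-1/2})$. The second term is itself $O_*(\Delta)$.

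For the fourth term and for $[w,v]_j$ we use \eqref{inc1} with $y=v$, and with $x_i=\check m_i/\sqrt\Delta$ or $x_i=w_i$. In both cases $x_i$ is $\mathcal F_{t_{i+j}}$-measurable. By (a), each summand is a martingale difference of size $O_*(\sqrt\Delta)$ plus $O_*(\Delta)$. The increment is thus $O_*(\Delta+n^{-1/2})$.

The means in \eqref{center} change by $O_*(1/n)$ when $j$ increases by one, so the centering terms satisfy the same increment bound. They contribute $O_*(T^{-1/2}+\Delta)$ to the linear coefficients and $O_*(1)$ to the quadratic ones.

It remains to find the limit for $j=1$. By (a) and \eqref{center}, the quadratic part of $P_1$ converges to $\Var_\mu(gh)$. As above, $\Delta^{-1/2}[v,R]_1$ and $\Delta^{-1/2}(n-1)^{-1}\sum_{i\le n-2}\langle R_i,v_i\rangle$ are $O_*(T^{-1/2}+\Delta)$. By It\^o's formula and \eqref{sizes},
\[
\Delta^{-1/2}\langle R_i,v_{i+1}-v_i\rangle=\beta_0^2\,\xi_i'(\partial v\,\sigma)_i\,\xi_i+O_*(\sqrt\Delta).
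\]
By (a) and (b), the average of these terms converges to $\beta_0^2\int\tr(\partial v\,\sigma)\de\mu$, in agreement with \eqref{c}.

(iii) The first claim follows from \eqref{sizes}. The second follows from \eqref{center} and the bound $\Delta^{-1/2}[v,R]_0=O_*(T^{-1/2}+\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
Put $\varpi_j:=\{(n+2)/(n-j)\}^{1/2}$. Then $\varpi_j=1+O(\ell/n)$ and $\varpi_{j+1}-\varpi_j=O(1/n)$. Define $y(\alpha)\in\re^\ell$ and $N(\alpha)$ by
\[
y_j(\alpha):=\frac{\varpi_j\sqrt n\,C_j(\alpha)}{\sqrt d\,\beta_0^2},\qquad
N(\alpha):=\Big(\frac{d\beta_0^2}{C_0(\alpha)}\Big)^2,
\]
so that $d\,Q_n(\alpha)=N(\alpha)|y(\alpha)|^2$. Lemma \ref{lem:cov}(i) and the three conditions in B2 give
\[
\max_{j\le\ell}\|y_j(\alpha_0)-\zeta_j\|_{L^2}=o(\ell^{-1/2}).
\]
Hence $|y(\alpha_0)|^2=O_p(\ell)$. Moreover, the sums $Y_j:=\sum_{k=j}^\ell y_k(\alpha_0)$ satisfy $\max_j\|Y_j\|_{L^2}=O(\sqrt\ell)$ and $Y_1/\sqrt\ell=Z_n+o_p(1)$.

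The polynomials $\tilde P_j:=\varpi_jP_j$ have the properties listed for $P_j$ in Lemma \ref{lem:cov}(ii), and
\[
y_j(\alpha)-y_j(\alpha_0)=\tau\,\ell^{-1/2}\tilde P_j(h).
\]
Since $\ell(\Delta+n^{-1/2})\to0$, summing the increments shows that the coefficients of $\tilde P_j-c$ are $o_p(1)$ uniformly in $j\le\ell$. Consequently, on bounded sets,
\begin{equation}\label{sq}
|y(\alpha)-y(\alpha_0)|^2=\tau^2\{c(\alpha)^2+o_p(1)|h|^2\}.
\end{equation}
For the cross term we sum by parts:
\[
\sum_{j=1}^\ell y_j(\alpha_0)\tilde P_j=Y_1\tilde P_1+\sum_{j=1}^{\ell-1}Y_{j+1}(\tilde P_{j+1}-\tilde P_j).
\]
By the Cauchy--Schwarz inequality, the coefficients of the last sum have $L^1$ norm $O(\ell^{3/2}(\Delta+n^{-1/2}))=o(\sqrt\ell)$. Therefore
\begin{equation}\label{cross}
\langle y(\alpha_0),y(\alpha)-y(\alpha_0)\rangle=\tau\{Z_nc(\alpha)+o_p(1)|h|\}.
\end{equation}
Finally,
\[
d\,\{Q_n(\alpha)-Q_n(\alpha_0)\}=N(\alpha)\{|y(\alpha)|^2-|y(\alpha_0)|^2\}+\{N(\alpha)-N(\alpha_0)\}|y(\alpha_0)|^2 .
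\]
By Lemma \ref{lem:cov}(iii), $N(\alpha)=1+o_p(1)$ uniformly on bounded sets, and the last term is $O_p(\ell\Delta)|h|$. Since $\ell\Delta/\tau=O(\sqrt{\ell/n})\to0$, the result follows from \eqref{sq} and \eqref{cross}.
\end{proof}

The next lemma says that every Bridge-type estimate reduces the empirical norm of the fitted coefficients, and that this reduction controls its error.

\begin{lemma}\label{lem:kkt}
Let $D_n(\alpha):=\tilde\alpha'G_n\tilde\alpha-\alpha'G_n\alpha$. Then $D_n\ge0$ on $\mathcal A_n$. In particular, $\mathcal A_n$ lies in a fixed ball with probability tending to one. If $\alpha_0\ne0$, there is a constant $C$ such that, with probability tending to one,
\[
|\alpha-\tilde\alpha|\le C\{D_n(\alpha)+|\tilde\alpha-\alpha_0|\}\qquad\text{for all }\alpha\in\mathcal A_n .
\]
\end{lemma}

\begin{proof}
Let $\alpha\in\mathcal A_n$, $x:=\tilde\alpha-\alpha$ and $k:=G_nx$. If $\alpha_j\ne0$, the first-order condition for \eqref{obj} shows that $k_j$ is a nonnegative multiple of $\sgn\alpha_j$. Hence $k_j\alpha_j\ge0$ for all $j$, and
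\begin{equation}\label{dn}
D_n(\alpha)=x'G_nx+2\sum_jk_j\alpha_j\ge0 .
\end{equation}
Let $J$ be the support of $\alpha_0$ and $\nu:=\min_{j\in J}|\alpha_{0,j}|$. For some $\varrho>0$, with probability tending to one, the eigenvalues of $G_n$ lie in $[\varrho,1/\varrho]$ and $|\tilde\alpha-\alpha_0|\le\nu/4$.

If $|x|\ge\nu/4$, then $D_n(\alpha)\ge\varrho\nu|x|/4$ and we are done. Otherwise, for $j\in J$ we have $|\alpha_j|\ge\nu/2$, and so $|k_j|\le D_n(\alpha)/\nu$ by \eqref{dn}. For $j\notin J$ we have $k_jx_j\le k_j\tilde\alpha_j=k_j(\tilde\alpha_j-\alpha_{0,j})$. Thus
\[
\varrho|x|^2\le\sum_jk_jx_j\le\frac{\sqrt p}{\nu}D_n(\alpha)|x|+\frac1\varrho|x|\,|\tilde\alpha-\alpha_0|,
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:coin}]
We first show that the Kolmogorov--Smirnov term is negligible; this part does not use $\tau\to0$. The maximum of $n$ variables which are $O_*(1)$ is $O_p(n^\iota)$ for every $\iota>0$. Hence \eqref{sizes}, \eqref{qmle} and Lemma \ref{lem:kkt} give
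\[
\sup_{\alpha\in\mathcal A_n}\max_i|r_i(\alpha,\tilde\beta)-\xi_i|=O_p(n^\iota\sqrt\Delta).
\]
The empirical distribution function of the $\xi_i$ is uniformly within $O_p(n^{-1/2})$ of the Lipschitz function $\Phi_d$. By the monotonicity of distribution functions,
\[
\sup_{\alpha\in\mathcal A_n}\sup_x|\hat F_{(\alpha,\tilde\beta)}(x)-\Phi_d(x)|=O_p(n^\iota\sqrt\Delta).
\]
By B1, $n^{\epsilon/2}\sqrt\Delta=O(\tau)$, and by B2, $\Delta=o(n^{-1/4})$. For $\iota<\min(\epsilon/2,1/8)$ the last bound is therefore $o_p(\min(\tau,1))$. We compare $(\alpha^*,\beta^*)$ with the candidates $(\alpha,\tilde\beta)$. Since the Kolmogorov--Smirnov term is nonnegative,
\begin{equation}\label{near}
Q_n(\alpha^*)\le\inf_{\mathcal A_n}Q_n+o_p(\min(\tau,1)).
\end{equation}

Now let $\tau\to0$. By Theorem \ref{th:exp}, uniformly on $\mathcal A_n$,
\[
\frac{d}{2\tau}\{Q_n(\alpha)-Q_n(\alpha_0)\}=Z_nc(\alpha)+o_p(1).
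\]
So \eqref{near} gives $Z_nc(\alpha^*)\le\min_{\mathcal A_n}Z_nc+o_p(1)$. Since $1/Z_n=O_p(1)$, the first assertion follows.

Suppose that $c(0)\ne0$. The event $\{Z_nc(0)<0\}$ has probability tending to $1/2$. On this event $|c(\alpha^*)|\ge|c(0)|-o_p(1)$, because $0\in\mathcal A_n$. It suffices to choose $\eta$ such that $|c(\alpha)|\le|c(0)|/2$ whenever $|\alpha-\alpha_0|\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Under C1, integration by parts gives $\beta_0^2\int\tr(\partial v)\de\mu=-2\int\langle b_0,v\rangle\de\mu$ for every $C^1$ field $v$ with derivatives of polynomial growth. In particular $\int b_0\de\mu=0$, and
\[
c(\alpha)=\Var_\mu(\varphi h)-2\int\langle b_0,\varphi h\rangle\de\mu=\mathcal E(\alpha)-\mathcal E_0=-D(\alpha).
\]
Since $\mu$ is a probability measure, $\mathcal U$ is not constant. Hence $\alpha_0\ne0$ and $\mathcal E_0=\alpha_0'G\alpha_0>0$.

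\emph{Step 1: the energy controls the error.} By B2, $\tau T^{-1/2}\to0$ and $\tau\Delta\to0$. So \eqref{qmle} gives $|\tilde\alpha-\alpha_0|=o_p(s_n)$. Since $G_n\stackrel{p}{\to}G$ and $\mathcal A_n$ is bounded, we have, uniformly on $\mathcal A_n$,
\[
D(\alpha)\ge\alpha_0'G\alpha_0-\alpha'G\alpha=D_n(\alpha)+o_p(1)|h|+o_p(s_n).
\]
Together with Lemma \ref{lem:kkt}, this yields
\begin{equation}\label{coer}
|h|\le C\,D(\alpha)+o_p(s_n)\qquad\text{uniformly on }\mathcal A_n .
\end{equation}
As $D$ is Lipschitz on bounded sets and $D(\alpha_0)=0$, we obtain \eqref{equiv}.

\emph{Step 2: reduction to one dimension.} Put $\omega_n:=\tau s_n=\min(\tau,1)$ and $t(\alpha):=D(\alpha)/s_n$. By \eqref{coer} and $\mathcal E\ge0$, we have $-o_p(1)\le t(\alpha)\le\mathcal E_0/s_n$ on $\mathcal A_n$. Theorem \ref{th:exp} and \eqref{coer} give, uniformly on $\mathcal A_n$,
\[
\frac d{\omega_n}\{Q_n(\alpha)-Q_n(\alpha_0)\}=F(t(\alpha))+o_p(1)\{1+t(\alpha)^2\},\qquad F(t):=\omega_nt^2-2Z_nt .
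\]
The minimizer of $F$ on $[0,\mathcal E_0/s_n]$ is
\[
t^\dagger:=\min\{\max(Z_n,0)/\omega_n,\ \mathcal E_0/s_n\}.
\]
For each $n$, either $\omega_n=1$ or $s_n=1$. Hence $t^\dagger=O_p(1)$.

Fix an admissible pair $(q_1,\delta_1)$ with $q_1=1$. The drift part of \eqref{obj} is then strictly convex, and its minimizer moves continuously from $\tilde\alpha$ to $0$ as $\lambda$ increases. Along this path $t(\alpha)$ goes from $t(\tilde\alpha)=o_p(1)$ to $\mathcal E_0/s_n$. So some element of $\mathcal A_n$ has $t(\alpha)=t^\dagger+o_p(1)$. With $t^*:=t(\alpha^*)$, the bound \eqref{near} gives
\[
F(t^*)\le F(t^\dagger)+o_p(1)\{1+(t^*)^2\}.
\]

\emph{Step 3: the minimizer.} If $s_n=1$, then $t^*\le\mathcal E_0$. If $\omega_n=1$, then $F$ grows quadratically. In both cases $t^*=O_p(1)$. We may replace $t^*$ by its positive part, which changes $t^*$ and $F(t^*)$ by $o_p(1)$. Then
\[
\omega_n(t^*-t^\dagger)^2+F'(t^\dagger)(t^*-t^\dagger)=F(t^*)-F(t^\dagger)=o_p(1),
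\]
and both terms on the left are nonnegative.

Along a subsequence on which $\omega_n$ has a positive limit, the first term gives $t^*-t^\dagger=o_p(1)$. Along a subsequence on which $\omega_n\to0$, we have $F'(t^\dagger)=-2Z_n+o_p(1)$, and the second term gives the same conclusion. Every subsequence contains one of these two kinds, so $t^*=t^\dagger+o_p(1)$. Multiplying by $s_n$ proves \eqref{law}.
\end{proof}

\end{document}
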